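# Sharp Worst-Case Inducing Point Counts for Prediction with the Rényi Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inducing points the Rényi Gaussian process ($\mathcal{GP}$) needs, in the worst case over kernels, to predict nearly as well as the best predictor with $k$ features. The data follow the prior, error is measured at the training inputs, and inducing points are selected from those inputs without using the responses. When the noise is small relative to the error of the benchmark, relative accuracy $\varepsilon$ takes $k/\varepsilon$ points for every fixed order $\alpha<1$. It takes only $k/(4\sqrt\varepsilon)$ points at the variational limit $\alpha=1$. Both counts are exact up to an additive $k+1$, and the second passes the $k/\varepsilon$ barrier that limits arguments based on the Nyström trace error. We also find the count up to absolute constants for all orders and noise levels. The main tools are an exact risk formula and a determinantal sampler adapted to $\alpha$.

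Keywords: Gaussian process, Rényi α-divergence, inducing points, column subset selection, lower bounds

## 1 Introduction

A sparse Gaussian process summarizes $N$ observations through $M$ inducing points. Yue and Kontar [2021] proposed fitting this summary by minimizing a Rényi divergence of order $\alpha\in[0,1)$. Their objective, the α-ELBO, equals the log-marginal likelihood at $\alpha=0$ and tends to the variational bound of Titsias [2009] as $\alpha\to1$. Their convergence theorem samples inducing points from a determinantal point process (DPP) and controls the divergence through $\mathrm{Tr}(K-Q)$, where $K$ is the kernel matrix and $Q$ its Nyström approximation.

The purpose of the method is prediction, and we ask how well it can predict with the best possible inducing points. We begin with the main result, leaving formal definitions to Sec. 3.

Suppose that the data follow the prior with known hyperparameters, and measure squared error at the training inputs. Let $\tau_k$ be the sum of the eigenvalues of $K$ after the $k$ largest. Let $\eta=k\sigma^2/\tau_k$, where $\sigma^2$ is the noise variance. Write $M^*$ for the number of inducing points needed, in the worst case over $K$, to come within $\varepsilon\tau_k$ of the best predictor with $k$ features. The points are training inputs, selected without using the responses. Then, for $0<\varepsilon\le1$ and $0\le\alpha\le1$,

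$$
M^*\asymp k\left(1+\min\left\{\frac1\varepsilon,\ \ \frac1{\sqrt{\varepsilon\eta}},\ \ \frac1{\sqrt\varepsilon}+\frac{1-\alpha}{\varepsilon}+\frac{\eta}{\varepsilon^2}+\sqrt{\frac{1-\alpha}{\eta}}\right\}\right),\tag{1}
$$

with absolute constants. For small $\eta$, which corresponds to large samples, we also obtain the leading constants: $M^*$ is within $k+1$ of $k/\varepsilon$ for fixed $\alpha<1$, and within $k+1$ of $k/(4\sqrt\varepsilon)$ for $\alpha=1$.

In this regime the count suggested by the trace error is therefore optimal for the Rényi $\mathcal{GP}$, while its variational limit allows a quadratic improvement. For fixed $\alpha<1$, a lower bound of order $k/\varepsilon$ remains when the inducing points, amplitude and noise variance are learned, provided the fitted noise-to-amplitude ratio has a positive floor.

### 1.1 Organization

Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 gives the risk formula and the sampler. Sec. 5 compares different orders at the same inducing points. Sec. 6 states the upper and lower bounds, with consequences for two standard kernels, and Sec. 7 concludes. Proofs are in the appendix.

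## 2 Related Work

Four lines of work are closest to ours. **First**, column subset selection has settled the worst-case Nyström trace error. Volume sampling of $M$ columns gives $\mathbb E\,\mathrm{Tr}(K-Q)\le(M+1)\tau_M$ [Deshpande et al., 2006, Belabbas and Wolfe, 2009]. Guruswami and Sinop [2012] proved the more general bound $\frac{M+1}{M+1-k}\tau_k$, and showed that about $k/\varepsilon$ columns are necessary for relative accuracy $\varepsilon$. See Epperly et al. [2026] for a recent survey. To our knowledge, $k/\varepsilon$ was also the best count available for our prediction problem. Our lower bounds use the block matrices of Deshpande and Vempala [2006] and Guruswami and Sinop [2012], with different parameters and a different error functional.

**Second**, guarantees for sparse $\mathcal{GP}$s [Burt et al., 2020, Yue and Kontar, 2021, Nieman et al., 2022] and for Nyström ridge regression [Bach, 2013, Musco and Musco, 2017] give sufficient conditions for matching the exact method. These conditions require more inducing points as the noise vanishes. We compare with a benchmark of fixed rank, and our counts stay bounded in that limit.

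**Third**, higher powers of the kernel are known to help when the spectrum has a gap [Gittens and Mahoney, 2016]. Belhadji et al. [2023] study both interpolation and least-squares projection at determinantal nodes, and their bounds for projection involve squared eigenvalues. Our $k/\sqrt\varepsilon$ bound needs no gap and no decay assumption.

**Lastly**, we use three existing tools. Formulas for the expected projection under a DPP appear in Belhadji et al. [2020] and Dereziński et al. [2020], and the rearrangement step in Lemma 1 is an inequality of the kind studied by Bourin [1999]. We prove the versions we need. The upper bound for $\eta>\varepsilon$ uses the sparsification theorem of Cohen et al. [2016].

## 3 Notation and Brief Review

Let $K$ be a positive definite $N\times N$ kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and put $\tau_k=\sum_{j>k}\lambda_j$. We observe $Y=f+\xi$, where $f\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,\sigma^2I)$ are independent.

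For a set $S$ of training inputs, let $I_S$ consist of the corresponding columns of the identity. The Nyström approximation is $Q=KI_S(I_S^TKI_S)^{-1}I_S^TK$. Write $\beta=1-\alpha$. At the training inputs, the predictive mean of the Rényi $\mathcal{GP}$ is

$$
\hat f_\alpha=Q\,\Xi^{-1}Y,\qquad \Xi=\sigma^2I+\beta K+\alpha Q.\tag{2}
$$

This is Eq. (7) of Yue and Kontar [2021], with the last factor of their matrix $A$ read as $K_{U,f}$, as the dimensions require. At $\alpha=1$ it is the variational mean. Its risk is

$$
\mathcal R_\alpha(S)=\mathbb E\|f-\hat f_\alpha\|^2 .
$$

The exact posterior mean $\bar f=K(\sigma^2I+K)^{-1}Y$ has risk $\mathcal R_{\rm ex}=\sum_j\sigma^2\lambda_j/(\sigma^2+\lambda_j)$. Any predictor $\hat f$ has risk $\mathcal R_{\rm ex}+\mathbb E\|\bar f-\hat f\|^2$. The covariance of $\bar f$ has eigenvalues $J_j=\lambda_j^2/(\sigma^2+\lambda_j)$. Hence the smallest risk of a predictor confined to a fixed $k$-dimensional subspace is

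$$
\mathcal R_k^*=\mathcal R_{\rm ex}+\sum_{j>k}J_j=\tau_k+\sum_{i\le k}\frac{\sigma^2\lambda_i}{\sigma^2+\lambda_i}.
$$

We define $M^*=M^*_\alpha(k,\varepsilon,\eta)$ as the least $M$ with the following property. For every $N>k$ and every pair $(K,\sigma)$ with $k\sigma^2/\tau_k=\eta$, some $S$ with $|S|\le M$ satisfies

$$
\mathcal R_\alpha(S)\le\mathcal R_k^*+\varepsilon\tau_k .
$$

Since $\tau_k\le\mathcal R_k^*\le(1+\eta)\tau_k$, the tolerance $\varepsilon$ is a relative error, up to a factor of two, whenever $\eta\le1$. For a fixed $k$, a fixed kernel of infinite rank and independent inputs, $\eta$ is of order $1/N$.

## 4 The Risk of the Rényi $\mathcal{GP}$

The order $\alpha$ acts on predictions through the matrix

$$
D=K(\sigma^2I+K)(\sigma^2I+\beta K)^{-1}.
$$

Let $P$ be the orthogonal projection onto the range of $D^{1/2}I_S$, and let $\bar P=I-P$. Their entries are always taken in an eigenbasis of $K$.

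**Lemma 1.** *Put $\Phi=K^2D^{-1}$ and $\Psi=D(\sigma^2I+K)^{-1}$. For every $S$ and $\alpha\in[0,1]$,*

$$
\mathcal R_\alpha(S)-\mathcal R_{\rm ex}=\mathrm{Tr}(\bar P\Phi\bar P\Psi)\le\sum_jJ_j\bar P_{jj}.
$$

The proof is in Appendix A.1. The weights $J_j$ do not depend on $\alpha$. In this bound, changing the order only changes the matrix $D^{1/2}$ whose columns are being selected.

### 4.1 The α-DPP

Lemma 1 suggests drawing a set of size $M$ with

$$
\Pr(S)\propto\det(I_S^TDI_S).
$$

We call this law the α-DPP. The 0-DPP has $D=K$ and is the sampler that Yue and Kontar [2021] analyze for every order. The 1-DPP has $D=K+K^2/\sigma^2$.

As $\sigma\to0$, the matrix $D$ becomes proportional to $K$ for every fixed $\alpha<1$, but proportional to $K^2$ for $\alpha=1$. This difference produces the two rates $k/\varepsilon$ and $k/\sqrt\varepsilon$.

## 5 Why use $\alpha=1$

Under the prior, the variational limit is best for every kernel and every fixed choice of inducing points (Appendix A.2).

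**Theorem 2.** *For every $K$, $\sigma$, $S$ and $\alpha\in[0,1]$,*

$$
\mathcal R_\alpha(S)\ge\mathcal R_1(S)+\mathbb E\|\hat f_\alpha-\hat f_1\|^2 .
$$

The next section measures how large the difference can be.

## 6 Theoretical Properties

### 6.1 An Upper Bound

**Theorem 3.** *Let $1\le k<M<N$ and draw $S$ from the α-DPP of size $M$. If $\alpha=1$, then*

$$
\mathbb E_S\mathcal R_1(S)\le\mathcal R_k^*+\frac{k^2}{16(M-k)^2}\,\tau_k+k\sigma\sqrt{\frac{\tau_k}{2(M-k)}}.
$$

*If $\alpha<1$, then*

$$
\mathbb E_S\mathcal R_\alpha(S)\le\mathcal R_k^*+\frac{k}{M-k}\,\tau_k+\frac{\alpha}{1-\alpha}\,k\sigma^2 .
$$

The proof is in Appendix B. The vector $\hat f_1$ lies in the span of the selected columns of $K$, so letting $\sigma\to0$ gives a statement about matrices alone. For $k<M<N$, every positive definite $K$ has $M$ columns whose span has an orthogonal projector $\Pi$ with

$$
\mathrm{Tr}\big((I-\Pi)K\big)\le\Big(1+\frac{k^2}{16(M-k)^2}\Big)\tau_k .
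$$

For $\mathrm{Tr}(K-Q)$, the best possible relative excess is of order $k/M$.

### 6.2 The Number of Inducing Points

**Theorem 4.** *Relation (1) holds, with absolute constants, for all $k\ge1$, $\alpha\in[0,1]$, $\varepsilon\in(0,1]$ and $\eta>0$. Furthermore, for fixed $k,\alpha,\varepsilon$ and all sufficiently small $\eta$,*

$$
\frac k\varepsilon\le M^*\le\frac k\varepsilon+k+1\quad(\alpha<1),\qquad\quad
\frac k{4\sqrt\varepsilon}\le M^*\le\frac k{4\sqrt\varepsilon}+k+1\quad(\alpha=1).
$$

This theorem is proved in Appendices C and D. It has two implications. First, when $\eta\le\varepsilon^{3/2}$, the order $k/\sqrt\varepsilon$ is attained exactly when $1-\alpha\lesssim\eta/\varepsilon$. The range of such $\alpha$ shrinks to the point 1 as $\eta\to0$. Second, the count is not monotone in the noise. At $\alpha=1$ it rises from $k/\sqrt\varepsilon$ to $k/\varepsilon$ as $\eta$ grows from $\varepsilon^{3/2}$ to $\varepsilon$, and returns to $k/\sqrt\varepsilon$ at $\eta=1$.

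### 6.3 Learned Parameters

In practice, the α-ELBO is also used to fit inducing points and hyperparameters. Rescaling the kernel and refitting the noise variance replaces $\sigma^2$ in (2) by the fitted noise-to-amplitude ratio $s$. The next bound covers every rule for choosing $S$ and $s$ that keeps $s$ above a floor (Appendix E).

**Theorem 5.** *Let $\alpha<1$, $M\ge k$, $s_0>0$ and $(1-\alpha)\tau\ge12M\sigma^2$. There is a kernel matrix with $\tau_k=\tau$ for which the following holds. If $S$ and $s$ are measurable functions of $Y$ with $|S|\le M$ and $s\ge s_0$, then $\hat f=Q(sI+\beta K+\alpha Q)^{-1}Y$ satisfies*

$$
\mathbb E\|f-\hat f\|^2\ge\mathcal R_k^*+\frac{(1-\alpha)k}{1200\,M}\,\tau_k .
$$

Consider the order $\alpha=1/2$ favored by Yue and Kontar [2021], with $M\ge2k$ and small $\eta$. On this matrix the relative excess is at least of order $k/M$ however $S$ and $s\ge s_0$ are learned. On the same matrix, Theorem 3 gives $O(k^2/M^2)$ at $\alpha=1$.

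### 6.4 Consequences

Theorem 4 concerns the worst kernel. For standard kernels we compare two specific procedures. Let the kernel be continuous, stationary and strictly positive definite, and let the inputs be independent draws from a density. Write $\mu_1\ge\mu_2\ge\dots>0$ for the eigenvalues of the kernel integral operator. For fixed $M$ and $\sigma$, define

$$
r_{\rm R}(M)=\liminf_{N\to\infty}\frac{\mathbb E_S\mathcal R_\alpha(S)}{\mathcal R_M^*},\qquad
r_{\rm V}(M)=\limsup_{N\to\infty}\frac{\mathbb E_S\mathcal R_1(S)}{\mathcal R_M^*}.
$$

The first ratio uses any fixed $\alpha<1$ and the 0-DPP, as in Yue and Kontar [2021]. The second uses the 1-DPP. The bounds below hold almost surely over the inputs (Appendix F).

#### 6.4.1 Smooth Kernel

For the squared exponential kernel with one-dimensional Gaussian inputs, $\mu_j=\mu_1B^{j-1}$ for some $B\in(0,1)$ [Rasmussen and Williams, 2006].

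**Corollary 6.** *In this setting, for every $M\ge1$ and every length-scale,*

$$
r_{\rm R}(M)\ge(1-B)(M+1),\qquad r_{\rm V}(M)\le1+\sqrt2 .
$$

Thus the factor $M+1$ in the convergence theorem of Yue and Kontar [2021] appears in the actual prediction risk of their procedure. The second procedure replaces it by an absolute constant.

#### 6.4.2 Non-smooth Kernel

For the Matérn $r+\frac12$ kernel with uniform inputs on an interval, $\mu_j\sim cj^{-\gamma}$ with $\gamma=2r+2$ [Widom, 1963]. Put $\kappa(\gamma)=(\pi/\gamma)/\sin(\pi/\gamma)$.

**Corollary 7.** *If $\mu_j\sim cj^{-\gamma}$ with $\gamma>1$, then*

$$
\liminf_{M\to\infty}r_{\rm R}(M)\ge(\gamma-1)\kappa(\gamma)^\gamma,\qquad
\limsup_{M\to\infty}r_{\rm V}(M)\le(\gamma-1)\kappa(2\gamma)^\gamma\tan\frac{\pi}{2\gamma}.
$$

For the Matérn 3/2 kernel, the first constant exceeds 4.56 and the second is below 1.38. As the smoothness increases, the first grows linearly and the second tends to $\pi/2$.

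## 7 Conclusion

For data drawn from the prior, we found the worst-case number of inducing points needed by the Rényi $\mathcal{GP}$, up to absolute constants, at every order and noise level. For small noise, the count $k/\varepsilon$ is optimal at each fixed $\alpha<1$, and the variational limit needs only about $k/(4\sqrt\varepsilon)$.

These results concern squared error at the training inputs, with inducing points among those inputs. They do not address running time, since the α-DPP uses the whole kernel matrix. They also leave room for the empirical gains reported by Yue and Kontar [2021], which were obtained on real data with learned kernels. Extending (1) to misspecified priors and to freely placed inducing points remains open.

# Appendix

Except in Appendix E, we rescale so that $\sigma=1$. Write $\Sigma=I+K$, $R=K-Q$ and

$$
w(x)=\frac{1+x}{1+\beta x}.
$$

The function $w$ is nondecreasing, $w(x)/x$ is nonincreasing, and $1\le w(x)\le\min\{1+x,1/\beta\}$. At an eigenvalue $x$ of $K$, the matrices $D$, $\Phi$, $\Psi$ and $\Phi\Psi$ have eigenvalues

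$$
d(x)=xw(x),\qquad\phi(x)=\frac{x(1+\beta x)}{1+x},\qquad\psi(x)=\frac{x}{1+\beta x},\qquad J(x)=\frac{x^2}{1+x}.
$$

All four functions are increasing. A subscript $j$ denotes evaluation at $\lambda_j$. We write $P_0$ for the projection $P$ at $\alpha=0$, so that $Q=K^{1/2}P_0K^{1/2}$.

## A The Risk Formula

### A.1 Proof of Lemma 1

Put $z=\Xi^{-1}Y$ and $c=(I_S^TKI_S)^{-1}I_S^TKz$. Then $\hat f_\alpha=KI_Sc$ and

$$
(I+\beta K)z+\alpha KI_Sc=Y.
$$

Multiply on the left by $I_S^T\Psi$, where $\Psi=K(I+\beta K)^{-1}$. Since $I_S^TKz=I_S^TKI_Sc$ and $D=K+\alpha\Psi K$, we get $I_S^TDI_Sc=I_S^T\Psi Y$. Therefore

$$
\hat f_\alpha=KI_S(I_S^TDI_S)^{-1}I_S^T\Psi Y=KD^{-1/2}PD^{1/2}\Sigma^{-1}Y.\tag{3}
$$

It follows that $\bar f-\hat f_\alpha=KD^{-1/2}\bar PD^{1/2}\Sigma^{-1}Y$. As $Y$ has covariance $\Sigma$, the expected squared norm of this vector is $\mathrm{Tr}(\bar P\Phi\bar P\Psi)$.

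Finally, $(\phi_i-\phi_j)(\psi_i-\psi_j)\ge0$ for all $i,j$, and $\sum_j\bar P_{ij}^2=\bar P_{ii}$. Hence

$$
\mathrm{Tr}(\bar P\Phi\bar P\Psi)=\sum_{i,j}\bar P_{ij}^2\,\frac{\phi_i\psi_j+\phi_j\psi_i}2\le\sum_{i,j}\bar P_{ij}^2\,\frac{J_i+J_j}2=\sum_iJ_i\bar P_{ii}.\qquad\square
$$

### A.2 Proof of Theorem 2

Let $A=(I+Q)^{-1}$. Then $\hat f_1=(I-A)Y$ and $\hat f_1-\hat f_\alpha=Q(A-\Xi^{-1})Y$. Also

$$
\mathbb E[(f-\hat f_1)Y^T]=K-(I-A)\Sigma=A\Sigma-I=AR.
$$

Put $\tilde R=A^{1/2}RA^{1/2}$. From $\Xi=A^{-1}+\beta R$ we obtain $A-\Xi^{-1}=A^{1/2}\beta\tilde R(I+\beta\tilde R)^{-1}A^{1/2}$. Thus

$$
\mathbb E\langle f-\hat f_1,\hat f_1-\hat f_\alpha\rangle=\mathrm{Tr}\big(Q(A-\Xi^{-1})RA\big)=\mathrm{Tr}\big(A^{1/2}QA^{1/2}\cdot\beta\tilde R^2(I+\beta\tilde R)^{-1}\big).
$$

This is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Expanding $\|(f-\hat f_1)+(\hat f_1-\hat f_\alpha)\|^2$ finishes the proof. □

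## B The α-DPP

### B.1 The Expected Projection

Let $e_M$ be the elementary symmetric polynomial of degree $M$, and let $q_M=e_M/e_{M-1}$. Write $d=(d_1,\dots,d_N)$, and let $d_{-j}$ be this vector with entry $j$ removed.

**Lemma 8.** *Let $S$ follow the α-DPP of size $M<N$. Put $p_j=\mathbb E_SP_{jj}$ and $t_j=q_M(d_{-j})$. Then*

$$
p_j=\frac{d_j}{d_j+t_j},\qquad\sum_jp_j=M,\qquad q_{M+1}(d)\le t_1\le\dots\le t_N\le q_M(d),\qquad t_M\le\sum_{j>M}d_j .
$$

*Proof.* Hold the eigenvectors of $D$ fixed. Differentiating the determinant gives $P_{jj}=d_j\,\partial_{d_j}\log\det(I_S^TDI_S)$. The determinants sum over $S$ to $e_M(d)$, so $p_j=d_je_{M-1}(d_{-j})/e_M(d)$. The first identity follows from $e_M(d)=e_M(d_{-j})+d_je_{M-1}(d_{-j})$. The second holds because $P$ has rank $M$.

As a function of one coordinate $x$, the ratio $q_M$ is $(a+bx)/(b+cx)$, where $a,b,c$ are $e_M,e_{M-1},e_{M-2}$ of the other coordinates. Newton's inequality gives $b^2\ge ac$, so $q_M$ is nondecreasing in every coordinate. This orders the $t_j$. Sending $d_j$ to $0$ in $q_M(d)$, and to $\infty$ in $q_{M+1}(d)$, gives the outer bounds.

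Finally, every set of $M$ indices that omits the index $M$ contains an index larger than $M$. Hence $e_M(d_{-M})\le e_{M-1}(d_{-M})\sum_{j>M}d_j$. □

Set $t=t_k$ and $\Gamma=\sum_{j>k}J_jp_j$. Lemmas 1 and 8 give

$$
\mathbb E_S\mathcal R_\alpha-\mathcal R_k^*\le\sum_{i\le k}\frac{J_it}{d_i+t}-\Gamma,\qquad p_j\le\frac{d_j}t\ \ (j>k),\qquad\sum_{j>k}p_j\ge M-k.\tag{4}
$$

The first sum is the loss on the leading directions, and $\Gamma$ is the gain on the remaining ones. We will show that a large loss forces a large gain.

### B.2 Proof of Theorem 3

Put $L=M-k$. Suppose first that $\alpha=1$, so $d_j=\lambda_j(1+\lambda_j)$. Each loss term in (4) is at most $\lambda_it/(\lambda_i^2+t)\le\sqrt t/2$.

For $j>k$, choose $p_j'\in[0,p_j]$ with sum $L$. Since $1+\lambda_j\le J_j+2$, the Cauchy–Schwarz inequality and (4) give

$$
L^2\le\sum_{j>k}p_j'(1+\lambda_j)\cdot\sum_{j>k}\frac{p_j'}{1+\lambda_j}\le(\Gamma+2L)\frac{\tau_k}t .
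$$

Therefore

$$
\mathbb E_S\mathcal R_1-\mathcal R_k^*\le\frac k{2L}\sqrt{\tau_k\Gamma}-\Gamma+k\sqrt{\frac{\tau_k}{2L}}\le\frac{k^2\tau_k}{16L^2}+k\sqrt{\frac{\tau_k}{2L}},
$$

where the last step maximizes over $\Gamma\ge0$.

Now let $\alpha<1$. Since $d_j\le\lambda_j/\beta$, (4) gives $\beta t\le\tau_k/L$. Also $J_i\le\lambda_i=\beta d_i+\alpha\psi_i\le\beta d_i+\alpha/\beta$. Each loss term is thus at most $\beta t+\alpha/\beta\le\tau_k/L+\alpha/\beta$. Restoring $\sigma$ proves both bounds. □

## C A Family of Hard Kernels

For $\lambda>\mu>0$, let $K(\lambda,\mu,n)$ be block diagonal with $k$ copies of

$$
\mu I_n+(\lambda-\mu)zz^T,\qquad z=n^{-1/2}(1,\dots,1)^T.
$$

Then $\tau_k=k(n-1)\mu$. Define

$$
b=(\phi(\lambda)-\phi(\mu))(\psi(\lambda)-\psi(\mu)),\qquad a=J(\lambda)-J(\mu)-b.
$$

Both are nonnegative, because $a=(\phi(\lambda)-\phi(\mu))\psi(\mu)+\phi(\mu)(\psi(\lambda)-\psi(\mu))$.

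**Lemma 9.** *Let $m=M/k<n$ and*

$$
x=\frac{(n-m)d(\mu)}{(n-m)d(\mu)+m\,d(\lambda)}.
$$

*For $K(\lambda,\mu,n)$, every $S$ with $|S|\le M$ satisfies*

$$
\frac{\mathcal R_\alpha(S)-\mathcal R_k^*}k\ \ge\ ax+bx^2-(m-1)J(\mu)\ \ge\ x^2J(\lambda)-mJ(\mu).
$$

*Proof.* Consider one block containing $h$ points of $S$. If $h\ge1$, the all-ones vector is an eigenvector of $I_S^TDI_S$ in this block, with eigenvalue $((n-h)d(\mu)+h\,d(\lambda))/n$. Hence

$$
x(h):=z^T\bar Pz=\frac{(n-h)d(\mu)}{(n-h)d(\mu)+h\,d(\lambda)},
$$

which is also valid for $h=0$.

On the block, $\Phi$ and $\Psi$ are linear combinations of $I$ and $zz^T$, and $\bar P$ has rank $n-h$. The block therefore contributes

$$
(n-h)J(\mu)+a\,x(h)+b\,x(h)^2
$$

to $\mathrm{Tr}(\bar P\Phi\bar P\Psi)$. The function $x(h)$ is nonnegative, decreasing and convex on $[0,n]$, so this contribution is decreasing and convex as well.

Apply Jensen's inequality over the blocks and subtract $\sum_{j>k}J_j=k(n-1)J(\mu)$. This gives the first inequality. The second follows from $0\le x\le1$. □

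If $M<k$, some block has no inducing point, and the excess risk tends to infinity with $\lambda$. Hence $M^*\ge k$ for all parameter values, and in the lower bounds below we may assume $m\ge1$.

## D Proof of Theorem 4

Put $\delta=\varepsilon/\eta$. Then $\tau_k=k\delta/\varepsilon$, and the permitted excess is $k\delta$. In the upper bounds we may assume $M<N$, since selecting every input gives the risk $\mathcal R_{\rm ex}\le\mathcal R_k^*$.

### D.1 The Case $\eta\le\varepsilon$

Here $\delta\ge1$. Let $m_0$ solve

$$
w(\delta/m_0)=\varepsilon m_0\,w(\delta).\tag{5}
$$

The left side is nonincreasing in $m_0$ and the right side is increasing. Comparing them at $1$ and $1/\varepsilon$ shows that the solution is unique and lies in $[1,1/\varepsilon]$. We prove that $M^*\asymp km_0$ and then evaluate $m_0$.

*Upper bound.* Suppose $M-k=mk$ with $m\ge8m_0$, and use the α-DPP. Define $\ell$ by $\ell w(\ell)=t$. Each loss term in (4) is at most $\min\{\lambda_i,t/w(\lambda_i)\}\le\ell$. If $\ell\le\delta$, we are done.

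Otherwise, put $\theta=\max\{1,4\ell/m\}$, so that $w(\theta)\le4w(\ell/m)$. By (4), the monotonicity properties of $w$, and (5),

$$
\sum_{j>k,\ \lambda_j<\theta}p_j\le\frac{\tau_kw(\theta)}{\ell w(\ell)}\le\frac{4\tau_kw(\delta/m)}{\delta w(\delta)}\le\frac{4k\,w(\delta/m_0)}{\varepsilon w(\delta)}=4km_0\le\frac{mk}2 .
$$

The $p_j$ with $j>k$ and $\lambda_j\ge\theta$ therefore sum to at least $mk/2$. These indices have $J_j\ge\theta/2$, so $\Gamma\ge\theta mk/4\ge k\ell$. The right side of the first inequality in (4) is then nonpositive. Thus $M^*\le k+\lceil8km_0\rceil$.

*Lower bound.* Suppose $1\le m=M/k\le m_0/384$. In Lemma 9 take

$$
n-1=\lceil2m/\varepsilon\rceil,\qquad\mu=\frac{\delta}{\varepsilon(n-1)},\qquad\lambda=8\delta.
$$

Then $\tau_k$ has the required value, $\delta/(3m)\le\mu\le\delta/(2m)$, and $(n-m)\mu\ge\delta/(2\varepsilon)$. Moreover $w(\mu)\ge w(\delta/m_0)/3$. By (5),

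$$
(n-m)d(\mu)\ge\frac{m_0\,\delta w(\delta)}6\ge64\,m\,\delta w(\delta)\ge m\,d(\lambda).
$$

So $x\ge1/2$. Since $J(8\delta)>7\delta$ and $mJ(\mu)\le\delta/2$, the excess is larger than $k(7\delta/4-\delta/2)>k\delta$. Thus $M^*\ge km_0/384$.

*The size of $m_0$.* Put $y=1/(\varepsilon w(\delta))$. As $\delta\ge1$,

$$
y\asymp\frac\beta\varepsilon+\frac\eta{\varepsilon^2},\qquad\delta y\asymp\frac1\varepsilon+\frac\beta\eta .
$$

The third entry of the minimum in (1) is therefore of order $y+\sqrt{\delta y}$.

Equation (5) reads $m_0=y\,w(\delta/m_0)$. The bound $w(u)\le1+u$ gives $m_0\le y+\sqrt{\delta y}$. For the other direction there are two cases.

- If $\beta\delta/m_0\le1$, then $m_0\ge(y+\delta y/m_0)/2$, so $m_0\gtrsim y+\sqrt{\delta y}$.
- If $\beta\delta/m_0>1$, then $w(\delta/m_0)\ge1/(2\beta)\ge w(\delta)/2$, so $m_0\ge1/(2\varepsilon)$.

Hence $m_0\asymp\min\{1/\varepsilon,\ y+\sqrt{\delta y}\}$. This is (1), because $1/\sqrt{\varepsilon\eta}\ge1/\varepsilon$ in the present case.

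### D.2 The Case $\eta>\varepsilon$

Now $\delta<1$, and the minimum in (1) equals $1/\sqrt{\varepsilon\eta}$.

*Upper bound.* We use the deterministic sampling theorem of Cohen et al. [2016]: there is an absolute constant $C$ such that, if $\|A\|\le1$ and $\|A\|_F^2\le h$ with $h\ge1$, some diagonal matrix $W$ with at most $Ch$ nonzero entries satisfies $\|A^TW^2A-A^TA\|\le1/2$.

Take $r=\sqrt\delta/2$, $A=K^{1/2}(K+rI)^{-1/2}$ and

$$
h=k+\tau_k/r=k\big(1+2/\sqrt{\varepsilon\eta}\big).
$$

Let $S$ be the support of $W$. The theorem gives $K^{1/2}W^2K^{1/2}\succeq(K-rI)/2$. Multiplying on both sides by $I-P_0$ annihilates the left side, so $\|R\|=\|(I-P_0)K(I-P_0)\|\le r$.

For any vector $u$,

$$
u^TD^{1/2}\bar PD^{1/2}u=\min_c\,(u-I_Sc)^TD(u-I_Sc)\le u^T(R+R^2)u .
$$

The inequality uses $D\preceq K+K^2$ and the choice $c=(I_S^TKI_S)^{-1}I_S^TKu$. Thus $\|\bar PD\bar P\|\le2r$.

Since $\Phi\preceq D$ and $\Psi\preceq D$, interlacing bounds the $j$th eigenvalues of $\bar P\Phi\bar P$ and $\bar P\Psi\bar P$ by $\min\{2r,\phi_j\}$ and $\min\{2r,\psi_j\}$. Von Neumann's trace inequality gives

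$$
\mathrm{Tr}(\bar P\Phi\bar P\Psi)\le4kr^2+\sum_{j>k}J_j .
$$

By Lemma 1, the excess is at most $4kr^2=k\delta$.

*Lower bound.* Suppose $m=M/k<1/(30\sqrt{\varepsilon\eta})$. In Lemma 9 take $\lambda=5\sqrt\delta$ and $\mu=1/(\eta(n-1))$. Then $J(\lambda)>4\delta$ and $m\,d(\lambda)\le30m\sqrt\delta<1/\eta$. As $n\to\infty$, we have $(n-m)d(\mu)\to1/\eta$ and $J(\mu)\to0$. For large $n$, therefore, $x\ge1/2$ and the excess is larger than $k\delta$. Together with $M^*\ge k$, this completes the proof of (1).

### D.3 The Constants for Small $\eta$

For the upper bounds, apply Theorem 3 with $M-k=\lfloor k/\varepsilon\rfloor+1$ if $\alpha<1$, and with $M-k=\lfloor k/(4\sqrt\varepsilon)\rfloor+1$ if $\alpha=1$. The coefficient of $\tau_k$ is then strictly below $\varepsilon$. The remaining term, divided by $\tau_k$, tends to zero with $\eta$, uniformly in $K$.

For the lower bounds, fix $n$ and $g>1$, and take $\mu=1/(\eta(n-1))$ and $\lambda=g\mu$. As $\eta\to0$, one factor of $b$ is $O(\mu)$ and the other is $O(1/\mu)$. So $b=O(1)$ and $a=(g-1)\mu+O(1)$. The ratio $d(\lambda)/d(\mu)$ tends to $g^\nu$, where $\nu=1$ if $\alpha<1$ and $\nu=2$ if $\alpha=1$. With $m=M/k\ge1$, Lemma 9 gives

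$$
\liminf_{\eta\to0}\ \min_{|S|\le M}\frac{\mathcal R_\alpha(S)-\mathcal R_k^*}{\tau_k}\ge\frac1{n-1}\left(\frac{(g-1)(n-m)}{n-m+mg^\nu}-(m-1)\right).
$$

If $\nu=1$, the right side tends to $1/m$ on letting $g\to\infty$ and then $n\to\infty$. Thus every $M<k/\varepsilon$ fails for small $\eta$.

If $\nu=2$, choose $g=4m$ and $n=\lceil16m^3+m\rceil$. Then $n-m\ge mg^2$, and the right side is at least

$$
\frac{m+1/2}{16m^3+m}>\frac1{16m^2}.
$$

Thus every $M<k/(4\sqrt\varepsilon)$ fails for small $\eta$. □

## E Proof of Theorem 5

Use $K(\lambda,\mu,n)$ with $\lambda=\beta\tau/(4M)\ge3\sigma^2$ and $\mu=\tau/(k(n-1))$, and let $n\to\infty$. Identity (3) is algebraic, so it holds for random $S$ and $s$ with

$$
\psi(x)=\frac{x}{s+\beta x},\qquad d(x)=(s+x)\psi(x).
$$

Let $\mathcal B$ be the random set of blocks that contain at most $2M/k$ inducing points. Then $|\mathcal B|\ge k/2$.

Consider a block in $\mathcal B$ with $h\ge1$ points. Let $z$ be its leading eigenvector and let $e$ be the normalized indicator of its inducing points. By (3),

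$$
z^T\hat f=\frac{\lambda\sqrt{h/n}}{e^TDe}\Big[(\psi(\lambda)-\psi(\mu))\sqrt{h/n}\;z^TY+\psi(\mu)\,e^TY\Big].
$$

We have $e^TDe\ge d(\mu)\ge\mu$, $\psi(\lambda)\le1/\beta$ and $\psi(\mu)/d(\mu)\le1/s_0$. Hence $z^T\hat f=\theta\,z^TY+\rho$, where

$$
0\le\theta\le\frac{\lambda h}{\beta n\mu}\le\frac12,\qquad|\rho|\le\frac{\lambda M\|Y\|_\infty}{s_0\sqrt n}.
$$

If $h=0$, the same holds with $\theta=\rho=0$. The bound on $|\rho|$ tends to zero in $L^2$, since $\mathbb E\|Y\|_\infty^2=O(\log n)$.

The exact mean has $z^T\bar f=\frac{\lambda}{\lambda+\sigma^2}z^TY$, with coefficient at least $3/4$. In block $i$, write $z^TY=\sqrt{\lambda+\sigma^2}\,\zeta_i$ with $\zeta_i$ standard normal. However $\mathcal B$ is chosen,

$$
\mathbb E\sum_{i\in\mathcal B}\zeta_i^2\ge\frac k8-k\,\mathbb E\big(\tfrac14-\zeta_1^2\big)_+\ge\frac k8-\frac k{6\sqrt{2\pi}}>\frac k{18}.
$$

Therefore, uniformly over the rules for $S$ and $s$,

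$$
\mathbb E\|\bar f-\hat f\|^2\ge\frac{k\lambda}{16\cdot18}-o(1)=\frac{\beta k\tau}{1152\,M}-o(1).
$$

Finally, $\mathcal R_k^*-\mathcal R_{\rm ex}\le\tau\mu/\sigma^2\to0$. Any sufficiently large $n$ proves the theorem. □

## F Standard Kernels

### F.1 The Large-Sample Limit

Almost surely, $\lambda_j/N\to\mu_j$ for each $j$ [Koltchinskii and Giné, 2000]. Both sequences sum to the prior variance, so the convergence also holds in $\ell^1$. The polynomials $e_M$ are continuous on $\ell^1$. It also follows that $\mathcal R_{\rm ex}/N\to0$ and $\mathcal R_M^*/N\to T_M:=\sum_{j>M}\mu_j$.

Let $\alpha<1$ and $H=Q\Xi^{-1}$. Since $K\succeq R$,

$$
\mathcal R_\alpha\ge\mathrm{Tr}\big((I-H)R(I-H)^T\big)\ge\mathrm{Tr}R-2\,\mathrm{Tr}(HR).
$$

Now $H(I+\beta R)=Q-Q\Xi^{-1}Q$, $\mathrm{Tr}H\ge0$ and $\Xi\preceq\Sigma$. Thus

$$
\beta\,\mathrm{Tr}(HR)\le\mathrm{Tr}(Q-Q\Sigma^{-1}Q)=\mathrm{Tr}(KP_0\Sigma^{-1}P_0)\le\lambda_1\mathrm{Tr}(P_0\Sigma^{-1}).
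$$

Under the 0-DPP we have $p_j=\lambda_je_{M-1}(\lambda_{-j})/e_M(\lambda)\le\lambda_j/q_M(\lambda)$. The expectation of the last expression is therefore at most $\lambda_1\mathcal R_{\rm ex}/q_M(\lambda)=o(N)$. Also

$$
\mathbb E_S\mathrm{Tr}R=\sum_j\lambda_j(1-p_j)=(M+1)q_{M+1}(\lambda).
$$

Under the 1-DPP, $d/N^2\to\mu^2$ in $\ell^1$, where $\mu^2=(\mu_j^2)_j$. Lemmas 1 and 8 apply with $t_j\le q_M(d)$. Combining these facts,

$$
r_{\rm R}(M)\ge\frac{(M+1)q_{M+1}(\mu)}{T_M},\qquad r_{\rm V}(M)\le\frac1{T_M}\sum_j\frac{\mu_j\,q_M(\mu^2)}{\mu_j^2+q_M(\mu^2)}.\tag{6}
$$

### F.2 Smooth Kernel

For a geometric sequence $x$ with ratio $\rho$, Euler's identity gives $q_M(x)=x_M/(1-\rho^M)$. Since $T_M=\mu_{M+1}/(1-B)$, the first bound in (6) is at least $(1-B)(M+1)$.

For the second claim, use (4) with $k=M$ and $J_i/d_i\le1/\lambda_i$. Lemma 8 bounds $t_M$ both by $q_M(d)$ and by $\sum_{j>M}d_j$. In the limit,

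$$
r_{\rm V}(M)-1\le\frac{\sum_{i\le M}\mu_i^{-1}}{T_M}\min\left\{\frac{\mu_M^2}{1-B^{2M}},\frac{B^2\mu_M^2}{1-B^2}\right\}\le\min\left\{\frac1B,\frac B{1-B^2}\right\}\le\sqrt2 .
$$

The middle step uses $T_M^{-1}\sum_{i\le M}\mu_i^{-1}=(1-B^M)/(B\mu_M^2)$. □

### F.3 Non-smooth Kernel

Lemma 8, applied with sizes $M-1$ and $M$, shows that

$$
M-1\le\sum_j\frac{x_j}{x_j+q_M(x)}\le M
$$

for a positive vector $x$ of length greater than $M$. By truncation, the same holds for positive summable sequences.

Suppose $x_j\sim cj^{-\gamma}$. Dominated convergence for Riemann sums gives, as $q\to0$,

$$
\sum_j\frac{x_j}{x_j+q}\sim(c/q)^{1/\gamma}\int_0^\infty\frac{du}{1+u^\gamma}=\kappa(\gamma)(c/q)^{1/\gamma}.
$$

Hence $q_M(x)\sim c(\kappa(\gamma)/M)^\gamma$. Since $T_M\sim cM^{1-\gamma}/(\gamma-1)$, the first bound in (6) tends to $(\gamma-1)\kappa(\gamma)^\gamma$.

Likewise, $q_M(\mu^2)\sim c^2L^{-2\gamma}$ with $L=M/\kappa(2\gamma)$. The sum in the second bound of (6) is therefore asymptotic to

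$$
cL^{1-\gamma}\int_0^\infty\frac{u^\gamma\,du}{1+u^{2\gamma}}=cL^{1-\gamma}\,\kappa(2\gamma)\tan\frac\pi{2\gamma}.
$$

Dividing by $T_M$ proves Corollary 7. □
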